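\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Averaging of chains and the chain control set for linear delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }Consider a linear control system with delays in the state
and in the control, whose control range is compact, convex, and contains the
origin. A theorem of Colonius states that there is exactly one chain control
set, and that its lift is the entire chain recurrent set of the control
semiflow. We derive both assertions from one observation: averaging two chains
which jump at different times halves the jumps. Neither continuity nor
injectivity of the semiflow is used. For an arbitrary nonvoid compact convex
control range, the conclusions hold if and only if some constant admissible
control has an equilibrium.

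\section{Introduction\label{Section1}}

This note concerns chain controllability of the delay system
\begin{equation}
\dot{x}(t)=\sum_{i=0}^{p}A_{i}x(t-h_{i})+\sum_{i=0}^{p}B_{i}u(t-h_{i}),
\quad u\in\mathcal{U}, \label{system}
\end{equation}
with $A_{i}\in\mathbb{R}^{n\times n}$, $B_{i}\in\mathbb{R}^{n\times m}$, and
$0=h_{0}<\cdots<h_{p}=h$. The control range $\Omega\subset\mathbb{R}^{m}$ is
nonvoid, compact, and convex. Controls and states lie in
\[
\mathcal{U}=\{u\in L^{\infty}(\mathbb{R},\mathbb{R}^{m})\mid u(t)\in
\Omega\text{ a.e.}\}\quad\text{and}\quad
M_{2}=\mathbb{R}^{n}\times L^{2}([-h,0],\mathbb{R}^{n}).
\]

The central result of Colonius \cite[Theorems 5.2 and 5.4, Corollary
5.3]{Col25} says that (\ref{system}) has a unique chain control set in $M_{2}$,
whose lift to $\mathcal{U}\times M_{2}$ is the entire chain recurrent set of
the control semiflow. It is stated for $\det A_{p}\neq0$, and its proof uses
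$0\in\Omega$. For systems without delays cf. Colonius and Santana \cite{ColS25}
and Colonius, Santana, and Viscovini \cite[Theorem 4.8]{ColSV24}, where the
chain control set is also determined explicitly.

The known proof consists of two separate constructions. For uniqueness, a
closed chain is rescaled many times and the copies are joined along a ray.
Antunes, Mantovani, and Var\~{a}o \cite[Theorem 2.1]{AntMV22} use this idea for
linear operators, and their version can be adapted to (\ref{system}) in a few
lines; cf. Remark \ref{Remark_scaling}. For the lift, the controls of a chain
are spliced together and their distances are estimated in a weak$^{\ast}$
metric, following Colonius and Kliemann \cite[Theorem 4.3.11]{ColK00}; see
Colonius and Fabbri \cite{ColF25} for a nonautonomous version. Delays in the
control cause an additional difficulty in this step; cf. Remark
\ref{Remark_splicing}.

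We replace both constructions by a single one. Since $\Omega$ is bounded, a
controlled chain is, as it stands, a chain of the semiflow with \emph{bounded}
jumps. The semiflow is jointly linear in the control and the state, so two such
chains can be averaged. If they jump at well separated times, the jumps are
halved. Hence bounded jumps can be made arbitrarily small. In particular, one
may simply jump to and from the origin. This yields uniqueness and the
description of the lift at the same time. The result is Theorem
\ref{Theorem_main}, which assumes $0\in\Omega$ but nothing about $A_{p}$.

Linear combinations of chains are familiar in the dynamics of linear operators;
cf. \cite[Corollary 2.3]{AntMV22} and Bernardes and Peris \cite[Proposition
25]{BerP24}. In \cite[Proposition 2.14]{AntMV22} one factor of a product
follows a chain while the other follows an orbit. The point added here is that
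long waiting times between jumps can be traded for small jumps. The other
results of \cite{Col25}, on continuity, the Selgrade decomposition, and
hyperbolic systems, are neither used nor reproved.

Section \ref{Section2} fixes the definitions. Section \ref{Section3} contains
the averaging argument, and Section \ref{Section4} deduces the theorem. Section
\ref{Section5} is a complement which settles the case $0\notin\Omega$.\medskip

\textbf{Notation}: The space $Z:=L^{\infty}(\mathbb{R},\mathbb{R}^{m})\times
M_{2}$ carries the norm $\Vert(u,y)\Vert:=\max\{\Vert u\Vert_{\infty},\Vert
y\Vert\}$. We write $X:=\mathcal{U}\times M_{2}\subset Z$ and $\pi(u,y):=y$.

\section{The control semiflow\label{Section2}}

For $(u,y)\in Z$ with $y=(r,f)$, the method of steps gives a unique solution
$x$ of the differential equation in (\ref{system}) with $x(0)=r$ and $x=f$ on
$[-h,0)$. The values of $u$ on $[-h,0]$ enter the equation, as they do in the
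variation-of-constants formula defining the semiflow in \cite{Col25}. With
$x_{t}:=x(t+\cdot)|_{[-h,0]}$ put
\[
\varphi(t,y,u):=(x(t),x_{t}),\qquad
\Phi_{t}(u,y):=(u(t+\cdot),\varphi(t,y,u)),\qquad t\geq0.
\]
By uniqueness of solutions, the maps $\Phi_{t}:Z\rightarrow Z$ are
\emph{linear} and satisfy $\Phi_{t+s}=\Phi_{t}\Phi_{s}$. They map the
\emph{convex} set $X$ into itself, and their restrictions to $X$ form the
control semiflow.

As in \cite{Col25}, fix a dense sequence $(g_{k})$ in
$L^{1}(\mathbb{R},\mathbb{R}^{m})$ and give $X$ the metric
\[
d((u,y),(v,y^{\prime})):=\max\Big\{\sum_{k=1}^{\infty}2^{-k}
\frac{|\int(u-v)^{\top}g_{k}\,dt|}{1+|\int(u-v)^{\top}g_{k}\,dt|},\
\Vert y-y^{\prime}\Vert\Big\}.
\]
The $k$th fraction is at most $\min\{1,\Vert g_{k}\Vert_{1}\Vert
u-v\Vert_{\infty}\}$. Hence for every $\varepsilon>0$ there is $\delta>0$ such
that, for all $z,z^{\prime}\in X$,
\begin{equation}
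\Vert z-z^{\prime}\Vert\leq\delta\quad\text{implies}\quad
d(z,z^{\prime})<\varepsilon. \label{delta}
\end{equation}

An $(\varepsilon,\tau)$\emph{-chain} from $z_{0}$ to $z_{q}$, $q\geq1$,
consists of points $z_{j}\in X$ and times $\tau_{j}\geq\tau$ with
$d(\Phi_{\tau_{j}}z_{j},z_{j+1})<\varepsilon$ for $0\leq j<q$. A
\emph{controlled} $(\varepsilon,\tau)$\emph{-chain} from $y_{0}$ to $y_{q}$
consists of $y_{j}\in M_{2}$, $u_{j}\in\mathcal{U}$, and $\tau_{j}\geq\tau$
with $\Vert\varphi(\tau_{j},y_{j},u_{j})-y_{j+1}\Vert<\varepsilon$ for $0\leq
j<q$. An \emph{entire solution} is a map $\gamma:\mathbb{R}\rightarrow X$ with
$\gamma(s+t)=\Phi_{t}\gamma(s)$ for $s\in\mathbb{R}$ and $t\geq0$.

\begin{definition}
\label{Definition_sets}(i) A nonvoid subset of $X$ (of $M_{2}$) is chain
transitive (chain controllable) if, for all $\varepsilon,\tau>0$, there is a
(controlled) $(\varepsilon,\tau)$-chain from each of its points to each of its
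points. The chains may leave the set.

(ii) A subset of $X$ is invariant if it is a union of ranges of entire
solutions. A point $z$ is chain recurrent if $\{z\}$ is chain transitive. The
entire chain recurrent set $\mathcal{R}^{\#}$ is the largest invariant set of
chain recurrent points.

(iii) The lift of $F\subset M_{2}$ is the invariant set
\[
\mathcal{F}:=\{\gamma(0)\mid\gamma\text{ is an entire solution with }
\pi\gamma(\mathbb{R})\subset F\},
\]
and $F$ is weakly invariant if $\pi\mathcal{F}=F$. A chain control set is a
maximal weakly invariant chain controllable set.
\end{definition}

In \cite{Col25} the maps $\Phi_{t}$ are injective, so that $\gamma$ is
determined by $\gamma(0)$, and these notions coincide with the ones used there.
Observe that $\pi$ takes $(\varepsilon,\tau)$-chains to controlled
$(\varepsilon,\tau)$-chains. Thus it takes invariant chain transitive sets to
weakly invariant chain controllable sets.

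\section{Averaging of chains\label{Section3}}

In this section we assume $0\in\Omega$, so that $0\in X$. In order to average
chains, we parametrize them by time.

\begin{definition}
Let $c,\tau>0$. A $(c,\tau)$-excursion through $z\in X$ is a map
$\xi:\mathbb{R}\rightarrow X$ with $\xi(0)=z$ which vanishes for large $|t|$
and has the form
\begin{equation}
\xi(t)=\sum_{s\in J,\ s\leq t}\Phi_{t-s}w_{s}. \label{excursion}
\end{equation}
Here $J\subset\mathbb{R}$ is a finite set of jump times, at distance at least
$\tau$ from each other and from $0$, and the jumps $w_{s}\in Z$ satisfy $\Vert
w_{s}\Vert\leq c$.
\end{definition}

By linearity, (\ref{excursion}) says precisely that $\xi$ starts at the origin
and follows the semiflow, except that it is displaced by $w_{s}$ at each time
$s\in J$.

\begin{lemma}
\label{Lemma_half}If there are $(c,\tau)$-excursions through $z$ for all
$\tau>0$, then there are $(c/2,\tau)$-excursions through $z$ for all $\tau>0$.
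\end{lemma}

\begin{proof}
Take a $(c,\tau)$-excursion $\xi$ through $z$, with jump times in $[-L,L]$,
say. Then take a $(c,L+\tau)$-excursion $\eta$ through $z$. The jump times of
$\eta$ satisfy $|s|\geq L+\tau$, so they are at distance at least $\tau$ from
those of $\xi$. The average $\frac{1}{2}(\xi+\eta)$ has the form
(\ref{excursion}), and each of its jumps is half a jump of $\xi$ or half a jump
of $\eta$. It lies in $X$ by convexity, equals $z$ at time $0$, and vanishes
for large $|t|$.
\end{proof}

\begin{proposition}
\label{Proposition_origin}Let $0\in\Omega$ and let $z$ be in the lift of a
chain controllable set $F$. Then, for all $\varepsilon,\tau>0$, there are
$(\varepsilon,\tau)$-chains from $0$ to $z$ and from $z$ to $0$.
\end{proposition}

\begin{proof}
Let $\gamma$ be an entire solution with $\gamma(0)=z$ and
$y(t):=\pi\gamma(t)\in F$ for all $t$. Put
$c:=\max\{\operatorname{diam}\Omega,\,1+\Vert y(0)\Vert\}$.

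\textbf{Step 1:} Bounded jumps. Given $\tau>0$, choose controlled
$(1,\tau)$-chains $\zeta^{-}$ from $y(0)$ to $y(-\tau)$ and $\zeta^{+}$ from
$y(\tau)$ to $y(0)$. Regard their pieces as orbit segments
$\Phi_{t}(u_{j},y_{j})$, $0\leq t<\tau_{j}$, and let $\xi$ follow the route
\[
0\ \xrightarrow{\text{jump}}\ y(0)\ \xrightarrow{\ \zeta^{-}\ }\ y(-\tau)\
\xrightarrow{\ \gamma\ }\ y(\tau)\ \xrightarrow{\ \zeta^{+}\ }\ y(0)\
\xrightarrow{\text{jump}}\ 0.
\]
That is, $\xi=\gamma$ on $[-\tau,\tau)$, the segments of $\zeta^{-}$ and of
$\zeta^{+}$ are laid end to end immediately before and after this interval, and
$\xi=0$ elsewhere. The control component of each jump is a difference of two
elements of $\mathcal{U}$. The $M_{2}$-component has norm at most $1+\Vert
y(0)\Vert$ for the first and the last jump, and less than $1$ for the others.
Thus $\xi$ is a $(c,\tau)$-excursion through $z$.

\textbf{Step 2:} Small jumps. Since $c$ does not depend on $\tau$, repeated use
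of Lemma \ref{Lemma_half} gives a $(\delta,\tau)$-excursion through $z$, with
$\delta$ as in (\ref{delta}). Evaluate it at its jump times, at $0$, and at
$\pm S$ for a large $S$. In chronological order, these values form an
$(\varepsilon,\tau)$-chain from $0$ to $z$ followed by one from $z$ to $0$.
\end{proof}

\section{The chain control set\label{Section4}}

The following theorem contains \cite[Theorems 5.2 and 5.4, Corollary
5.3]{Col25}, with the hypothesis $0\in\Omega$ made explicit.

\begin{theorem}
\label{Theorem_main}Consider system (\ref{system}) and assume that
$0\in\Omega$.

(i) There is exactly one chain control set $E\subset M_{2}$. It contains every
weakly invariant chain controllable set.

(ii) Its lift $\mathcal{E}$ equals $\mathcal{R}^{\#}$ and is the largest
invariant chain transitive set of the control semiflow. In particular,
$E=\pi\mathcal{R}^{\#}$.

(iii) Lifts of weakly invariant chain controllable sets are invariant and chain
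transitive. Projections of invariant chain transitive sets are weakly invariant
and chain controllable.
\end{theorem}

\begin{proof}
(i) Let $E$ be the union of all weakly invariant chain controllable sets, one
of which is $\{0\}$. Then $E$ is weakly invariant, and each of its points has
the form $\pi z$ with $z$ as in Proposition \ref{Proposition_origin}.
Projecting the chains found there and joining them at $0$ shows that $E$ is
chain controllable. So $E$ is the largest weakly invariant chain controllable
set, hence the only maximal one.

(ii) By Proposition \ref{Proposition_origin} with $F=E$, the invariant set
$\mathcal{E}$ is chain transitive. Every invariant chain transitive set lies in
$\mathcal{R}^{\#}$ by definition, so it remains to show
$\mathcal{R}^{\#}\subset\mathcal{E}$.

Let $\gamma$ be an entire solution consisting of chain recurrent points. Given
$s,t\in\mathbb{R}$ and $\varepsilon,\tau>0$, put $a:=\min\{s,t\}-\tau$ and take
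an $(\varepsilon,\tau+s-a)$-chain from $\gamma(a)$ to itself. Remove the
segment $\gamma|_{[a,s)}$ from its first piece, and append $\gamma|_{[a,t]}$ as
a new last piece. This gives an $(\varepsilon,\tau)$-chain from $\gamma(s)$ to
$\gamma(t)$. Hence the weakly invariant set $\pi\gamma(\mathbb{R})$ is chain
controllable. By (i) it lies in $E$, and so $\gamma(0)\in\mathcal{E}$.

(iii) By (i), such a lift is a nonvoid invariant subset of $\mathcal{E}$, hence
chain transitive. The second assertion was observed at the end of Section
\ref{Section2}.
\end{proof}

The jumps produced by Lemma \ref{Lemma_half} are small in the norm of $Z$.
Thus $\mathcal{E}$ is chain transitive even if $\mathcal{U}$ carries the
$L^{\infty}$-distance. The next two remarks compare the proof with the earlier
constructions.

\begin{remark}
\label{Remark_scaling}If only assertion (i) is wanted, the scaling proof in
\cite{Col25} can be shortened by following \cite[Theorem 2.1]{AntMV22}. Let
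$0\in\Omega$ and $\alpha,\beta\in[0,1]$. Multiply the states and controls of a
controlled $(\varepsilon/2,\tau)$-chain from $y$ to $y$ by $\alpha$ and move
its end point. This gives a controlled $(\varepsilon,\tau)$-chain from $\alpha
y$ to $\beta y$ whenever $|\alpha-\beta|\,\Vert y\Vert<\varepsilon/2$. Finitely
many such steps lead from $y$ to $0$ and back, and (i) follows as above. Only
homogeneity of $\varphi$ in $(y,u)$ is needed, so this also covers the
convention that each control is replaced by $0$ for $t\leq0$. The argument
requires small jumps from the start, and therefore does not lift controlled
chains to $X$.
\end{remark}

\begin{remark}
\label{Remark_splicing}Splicing replaces the past of the control $u_{j}$ by the
controls of the preceding pieces. If $B_{i}\neq0$ for some $i\geq1$, this in
general changes the end point $\varphi(\tau_{j},y_{j},u_{j})$, and the proof of
\cite[Theorem 5.2(i)]{Col25} does not estimate the change. In Proposition
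\ref{Proposition_origin} each $u_{j}$ keeps its own past, so no such estimate
is required.
\end{remark}

\section{General control ranges\label{Section5}}

Finally we drop the assumption $0\in\Omega$. Write $\bar{A}:=\sum_{i=0}^{p}
A_{i}$ and $\bar{B}:=\sum_{i=0}^{p}B_{i}$.

\begin{theorem}
\label{Theorem_general}Let $\Omega$ be nonvoid, compact, and convex. If
$\bar{A}\bar{x}+\bar{B}\bar{\omega}=0$ for some $\bar{x}\in\mathbb{R}^{n}$ and
$\bar{\omega}\in\Omega$, then assertions (i)--(iii) of Theorem
\ref{Theorem_main} hold. Otherwise there is no chain control set.
\end{theorem}

\begin{proof}
In the first case the constant functions $\bar{\omega}$ and $\bar{x}$ define a
fixed point $\bar{z}$ of $\Phi$. The translation $z\mapsto z-\bar{z}$ commutes
with $\Phi_{t}$, preserves distances, and replaces $\Omega$ by
$\Omega-\bar{\omega}\ni0$. So Theorem \ref{Theorem_main} applies.

In the second case the closed convex set $\bar{A}\mathbb{R}^{n}+\bar{B}\Omega$
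misses the origin. By separation there is $\ell\in\mathbb{R}^{n}$ with
$\ell^{\top}\bar{A}=0$ and $\ell^{\top}\bar{B}\omega\geq1$ for all
$\omega\in\Omega$. Define a bounded linear functional on $M_{2}$ by
\[
V(r,f):=\ell^{\top}\Big(r+\sum_{i=1}^{p}A_{i}\int_{-h_{i}}^{0}f(s)\,ds\Big).
\]
Since $\ell^{\top}\bar{A}=0$, solutions satisfy
$\frac{d}{dt}V(x(t),x_{t})=\sum_{i=0}^{p}\ell^{\top}B_{i}u(t-h_{i})$ almost
everywhere. The integrals of $u(\cdot-h_{i})$ and of $u$ over $[0,t]$ differ in
norm by at most $2h\max_{\omega\in\Omega}\Vert\omega\Vert$. Hence there is a
constant $\kappa\geq0$ with
\[
V(\varphi(t,y,u))\geq V(y)+t-\kappa\quad\text{for all }t\geq0,\ y\in M_{2},\
u\in\mathcal{U}.
\]
For $\tau>\kappa+\Vert V\Vert$ it follows that $V(y_{j+1})>V(y_{j})$ along
every controlled $(1,\tau)$-chain. No such chain returns to its starting point,
so no set is chain controllable.
\end{proof}

For example, $\dot{x}(t)=-x(t)+x(t-1)+u(t)$ with $\Omega=[1,2]$ has no chain
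control set, although $A_{p}=1$ is invertible. Thus the assumption $0\in\Omega$
in Theorem \ref{Theorem_main} cannot simply be omitted.

\end{document}
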